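\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\pd}{\mathbb{P}}
\newcommand{\pdc}{\mathbb{P}^{\mathbb{C}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ld}{ldet}
\DeclareMathOperator{\Sz}{Sz}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Which geodesically convex functions have\\ a log-determinant representation?}
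\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geodesically convex (g-convex) objectives on positive definite matrices are often built from log-determinants, which gives them a Euclidean difference of convex structure. We determine exactly which functions are limits of such objectives, once tensor powers of the variable are allowed. They are the functions that satisfy Jensen's inequality for the prediction error covariance of every time-reversible stationary process. We call this property Szeg\H{o} convexity. The same class is the closure of the usual calculus of g-convex functions, including positive maps, Kronecker products and partial minimization. We construct the approximations explicitly, with error $O(m^{-1}\log m)$ at tensor degree $m$. The class is strictly smaller than the class of g-convex functions in every dimension $d\ge2$. We exhibit a $1$-Lipschitz g-convex function whose best approximation on a ball of radius $R$ has error at least $R/2-2$, whereas a constant achieves $R/2$.
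\end{abstract}

\section{Introduction}
This paper concerns geodesically convex (\emph{g-convex}) functions on the cone $\pd_d$ of real positive definite matrices, and their relation to objectives of the form
\begin{equation}\label{eq:logdet}
 \phi(X)=-b\log\det X+\sum\nolimits_j w_j\log\det\Phi_j(X),
\end{equation}
where $b,w_j\ge0$ and the $\Phi_j$ are positive affine maps. Matrix and operator scaling, Tyler's M-estimator, S-divergence barycenters and Brascamp--Lieb constants all lead to \eqref{eq:logdet}. These objectives are also differences of Euclidean convex (DC) functions, and \citet{ws} used the two structures together to analyze the convex-concave procedure. They asked whether every g-convex function has an efficiently computable DC representation. As a test case, they wrote the squared Riemannian distance as an integral of log-determinants.

A DC representation with no further structure is easy to find (Proposition~\ref{prop:dc}), but its convex part is as opaque as the function itself. The harder question is which functions can be built from explicit pieces like \eqref{eq:logdet}. For diagonal matrices the answer is classical. Every convex function of $\log x$ is a limit of scaled logarithms of posynomials, so geometric programming captures all of g-convexity \citep{boyd}. The matrix counterpart of such a logarithm is
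\begin{equation}\label{eq:atom}
 a\log\tr\big(A\,\hat X^{\otimes m}\big)-b\log\det X,
 \qquad \hat X:=X\oplus1,\quad 0\ne A\succeq0,\quad a,b>0.
\end{equation}
In the lifted variable $Z=\hat X^{\otimes m}$, this is \eqref{eq:logdet} with the single map $Z\mapsto\tr(AZ)$, because $\log\det Z$ is a positive multiple of $\log\det X$. Our goal is to identify the limits of these functions.

\subsection{Main contributions}
\begin{enumerate}
\item We prove that $\phi$ is a locally uniform limit of functions \eqref{eq:atom} \textbf{if and only if}
\[
 \phi(\Sz(S))\le\frac1{2\pi}\int_{-\pi}^{\pi}\phi(S(\theta))\,d\theta
\]
for every real, even spectral density $S$, where $\Sz(S)$ is the one-step prediction error covariance (Theorem~\ref{thm:main}). G-convexity is the case where $S$ takes two values. The approximations are built from values of $\phi$ and converge at an explicit rate (Theorem~\ref{thm:rate}).
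\item The same inequality characterizes the functions generated by the usual rules for constructing g-convex functions. In particular, positive maps that are not completely positive, auxiliary variables and nested compositions add nothing to the closure of \eqref{eq:atom}.
\item These rules are incomplete for every $d\ge2$. Up to an additive constant, they approximate a certain $1$-Lipschitz g-convex function no better than a constant does (Theorem~\ref{thm:gap}). The obstruction is global: every smooth function with positive definite Riemannian Hessian passes the test locally (Proposition~\ref{prop:local}).
\item We characterize the matrices $X$ with $X^{\otimes n}\preceq\sum_iX_i^{\otimes n}$ for all $n$, for any finite family of positive definite $X_i$ (Theorem~\ref{thm:tensor}).
\end{enumerate}
These results concern expressive power. The representations we construct are exponentially large in $d$, and we make no claim of a polynomial running time.

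\subsection{Related work}
\textbf{Calculi for g-convexity.} Rules for recognizing g-convex functions were developed by \citet{wiesel} and \citet{sh}. \citet{dgcp} organized such rules into disciplined geodesically convex programming. For rational $b/a$, the functions \eqref{eq:atom} are multiples of Kempf--Ness functions \citep{kn}, the objectives of noncommutative optimization \citep{bfg}. These works give sufficient conditions for g-convexity. We know of no earlier description of the class that they generate.

\textbf{Duality.} Busemann functions have served as substitutes for affine functions, both in conjugacy \citep{bento,hirai} and in DC optimization \citep{ferreira}. The resulting notion of horospherical convexity is not preserved by sums \citep{ck}. Suprema of the functions \eqref{eq:atom}, in contrast, form a class closed under sums and partial minimization.

\textbf{Complex analysis.} Unitarily invariant plurisubharmonic functions on $\GL_d(\C)$ are known to be g-convex and to obey a minimum principle \citep{loeb,al}. Our approximation of them (Lemma~\ref{lem:support}) is an invariant version of a standard argument of \citet{hormander} and \citet{demailly}. We also use the disc formula of \citet{poletsky}, and a fast oscillation device like that of \citet{bs}. The mean $\Sz$ comes from prediction theory \citep{wm,hl} and complex interpolation \citep{ccrsw}. The new steps concern the real cone, where plurisubharmonicity has no meaning. They are an extension theorem (Lemma~\ref{lem:ext}) and an inequality for positive maps (Lemma~\ref{lem:pos}), whose two-matrix case is due to \citet{ando}.

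\section{Background and Notation}
\subsection{Positive definite matrices and DC functions}
We write $\pdc_d\supset\pd_d$ for the Hermitian positive definite matrices, $\ld$ for $\log\det$, and $\|\cdot\|$ for the operator norm. The geodesic from $X$ to $Y$ is $X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}$. A function is g-convex if it is convex along geodesics. All Lipschitz constants refer to the Thompson metric
\[
 \delta(X,Y)=\min\{t\ge0: e^{-t}X\preceq Y\preceq e^tX\},
\]
and $B_R=\{X\in\pd_d:\delta(X,I)\le R\}$. This metric is invariant under congruence and complex conjugation, is jointly g-convex, and satisfies $\delta(X,X\#_tY)=t\,\delta(X,Y)$. Moreover,
\begin{equation}\label{eq:order}
 X\preceq Y\quad\Longrightarrow\quad \delta(X,Y)=\log\lambda_{\max}(X^{-1}Y)\le\ld Y-\ld X .
\end{equation}

A g-convex $\phi:\pd_d\to\R$ is locally Lipschitz \citep[Ch.~3]{udriste}. Suppose it is $L$-Lipschitz on $B_{R+1}$. Convexity along $X\#_tY$ then gives $\phi(Y)\ge\phi(X)-L\delta(X,Y)$ for $X\in B_R$ and all $Y$. Hence
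\begin{equation}\label{eq:lip}
 \phi_L(X):=\inf_{Y\in\pd_d}\,[\phi(Y)+L\delta(X,Y)]
\end{equation}
is g-convex, $L$-Lipschitz on $\pd_d$, and equal to $\phi$ on $B_R$. So on bounded sets it suffices to study Lipschitz functions, and these are always DC.

\begin{prop}\label{prop:dc}
If $\phi$ is g-convex and $L$-Lipschitz, then $\phi=f-h$ with the Euclidean convex functions $f=\phi-L\ld$ and $h=-L\ld$.
\end{prop}
\begin{proof}
The function $f$ is g-convex, and it is nonincreasing by \eqref{eq:order}. Since $(1-t)X+tY\succeq X\#_tY$, we get $f((1-t)X+tY)\le f(X\#_tY)\le(1-t)f(X)+tf(Y)$.
\end{proof}

\subsection{A calculus of g-convex functions}
A nonzero polynomial $p$ on real symmetric matrices is a \emph{matrix posynomial} if, for every basis $w_1,\dots,w_d$ of $\R^d$, the polynomial $t\mapsto p(\sum_jt_jw_jw_j^\T)$ has nonnegative coefficients. Such a $p$ is positive on $\pd_d$: a zero at $X\succ0$ would force $p$ to vanish on every matrix simultaneously diagonalizable with $X$ by congruence, that is, everywhere. An example is $\tr(A\hat X^{\otimes m})$ with $0\ne A\succeq0$. A linear map between spaces of real symmetric matrices is \emph{positive} if it preserves semidefiniteness.

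\begin{defn}\label{def:calc}
Let $\Dc$ be the smallest family of real-valued functions on products $\pd_{d_1}\times\dots\times\pd_{d_r}$ that contains the atoms
\begin{itemize}
\item[(A1)] $H(\log\lambda(Y^{-1}X))$, where $H$ is symmetric and convex and $\lambda$ is the vector of eigenvalues;
\item[(A2)] $\log p(X)$, where $p$ is a matrix posynomial;
\end{itemize}
and is closed under the following operations, whenever the result is finite:
\begin{itemize}
\item[(R1)] forming $H(\phi_1,\dots,\phi_s)$, where $H:\R^s\to\R$ is convex and nondecreasing;
\item[(R2)] adjoining, permuting, identifying or fixing variables, and replacing a variable by $X^{-1}$, $X\oplus Y$, $X\otimes Y$, or $GXG^\T$ with $G$ invertible;
\item[(R3)] replacing a variable in which the function is nondecreasing by $\Phi(X)+B$, where $\Phi$ is positive, $B\succeq0$ and $\Phi(I)+B\succ0$;
\item[(R4)] taking the infimum over a variable;
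\item[(R5)] taking pointwise limits.
\end{itemize}
\end{defn}
The atoms (A1) include the Riemannian distance, $\delta$ and the S-divergence. With $Y=I$ they include $\pm\ld$ and the Schatten norms. Rule (R1) covers sums and maxima. Together, (R2) and (R3) cover matrix sums and Hadamard products. Thus $\Dc$ contains \eqref{eq:logdet}, \eqref{eq:atom} and the Karcher mean objective.

\subsection{The Szeg\H{o} mean}
For functions of $\theta$, the symbol $\int$ denotes the average over $(-\pi,\pi)$. A \emph{density} is a measurable map $S:(-\pi,\pi)\to\pdc_d$ such that $S$ and $S^{-1}$ are bounded. It is \emph{reversible} if it is real and even.

We use the factorization theorem of \citet{wm} and \citet{hl}: every density has a \emph{spectral factor}. This is a matrix function $g$ such that $g$ and $g^{-1}$ are bounded and holomorphic in the unit disc, and $g(e^{i\theta})g(e^{i\theta})^*=S(\theta)$ almost everywhere. The \emph{Szeg\H{o} mean} of $S$ is
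\[
 \Sz(S):=g(0)g(0)^*.
\]
For a stationary process with spectral density $S$, it is the error covariance of the least squares prediction of the present from the past. The following properties are standard, and we prove them in Appendix~\ref{app:mean}.

\begin{lemma}\label{lem:mean}
The mean $\Sz(S)$ does not depend on the choice of $g$. Furthermore:
\begin{enumerate}
\item[(a)] $\Sz(S)\preceq\int S$, and $S\preceq T$ implies $\Sz(S)\preceq\Sz(T)$.
\item[(b)] $\ld\Sz(S)=\int\ld S$, and $\Sz(e^{\alpha}S)=e^{\int\alpha}\Sz(S)$ for bounded real functions $\alpha$.
\item[(c)] $\delta(\Sz(S),\Sz(T))\le\int\delta(S,T)$.
\item[(d)] $\Sz$ fixes constants and commutes with congruences, $\oplus$ and $\otimes$.
\item[(e)] If $S=Y$ on a fraction $t$ of the circle and $S=X$ elsewhere, then $\Sz(S)=X\#_tY$.
\item[(f)] If $S$ is reversible, then $\Sz(S)$ is real and $\Sz(S^{-1})=\Sz(S)^{-1}$.
\end{enumerate}
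\end{lemma}

\section{Log-determinant representations via Szeg\H{o} convexity}
\begin{defn}
A function $\phi:\pd_{d_1}\times\dots\times\pd_{d_r}\to\R$ is \emph{Szeg\H{o}-convex} if
\begin{equation}\label{eq:sz}
 \phi(\Sz(S_1),\dots,\Sz(S_r))\le\int\phi(S_1,\dots,S_r)
\end{equation}
for all reversible densities $S_1,\dots,S_r$ that take finitely many values.
\end{defn}
By Lemma~\ref{lem:mean}(e), such a function is g-convex and therefore continuous. Uniform approximation and Lemma~\ref{lem:mean}(c) then extend \eqref{eq:sz} to all reversible densities.

\subsection{Algorithm}
Algorithm~\ref{alg} builds a function of the form \eqref{eq:atom} from finitely many values of $\phi$. The matrix $M$ plays the role of an exponentiated Fenchel conjugate, and the remaining steps play the role of the biconjugate.

\begin{algorithm}[h]
\caption{Log-determinant representation on $B_R$}\label{alg}
\begin{algorithmic}[1]
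\State \textbf{Input:} an $L$-Lipschitz $\phi:\pd_d\to\R$ with $L>0$, a radius $R$, an integer $n\ge1$.
\State Set $m=n(d+1)+2$ and $F=n(\phi/L+\ld)$.
\State Choose a maximal set $\Nc\subset B_R$ whose points are $e^{-R}/m$-separated in operator norm.
\State Set $M=\sum_{Y\in\Nc}e^{-F(Y)}\hat Y^{\otimes m}$.
\State For each $Y\in\Nc$, let $v_Y$ maximize $v^\T\hat Y^{\otimes m}v$ subject to $v^\T Mv=1$. Set $A=\sum_{Y\in\Nc}v_Yv_Y^\T$.
\State \textbf{Output:} $\phi^{(n)}(X)=\frac Ln\log\tr(A\hat X^{\otimes m})-L\ld X$.
\end{algorithmic}
\end{algorithm}

\subsection{Main results}
\begin{theorem}\label{thm:main}
For $\phi:\pd_d\to\R$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\phi$ belongs to $\Dc$;
\item[(ii)] $\phi$ is Szeg\H{o}-convex;
\item[(iii)] $\phi$ is a locally uniform limit of functions of the form \eqref{eq:atom}.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rate}
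There is an absolute constant $C$ such that, if $\phi$ is Szeg\H{o}-convex and $L$-Lipschitz, the output of Algorithm~\ref{alg} satisfies
\[
 \sup_{B_R}|\phi-\phi^{(n)}|\le\frac{CLd^2\,(R+\log(2dn))}{n}.
\]
\end{theorem}

\begin{rmk}
The tensor powers cannot be omitted. On diagonal matrices, \eqref{eq:logdet} has nonpositive mixed second derivatives, since $\partial_i\partial_j\ld K=-\tr(K^{-1}B_iK^{-1}B_j)$ for $K=B_0+\sum_lx_lB_l$ with $B_l\succeq0$. So it is submodular there, and the same holds for integrals and limits of such functions. For $d\ge2$, the function $(\ld X)^2\in\Dc$ is not submodular.
\end{rmk}

We first show that the calculus preserves Szeg\H{o} convexity. We then extend a Szeg\H{o}-convex function to the Hermitian cone, where polynomials that nearly support it can be constructed.

\subsection{The calculus preserves Szeg\H{o} convexity}
The next lemma explains the role of reversibility. It holds for all positive maps, whether or not they are completely positive.

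\begin{lemma}\label{lem:pos}
Let $S$ be a reversible density.
\begin{enumerate}
\item[(a)] $\log p(\Sz(S))\le\int\log p(S)$ for every matrix posynomial $p$.
\item[(b)] $\Phi(\Sz(S))+B\preceq\Sz(\Phi(S)+B)$ for all $\Phi$ and $B$ as in \textup{(R3)}.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiplying by a constant unitary, choose a spectral factor with $g(0)=\Sz(S)^{1/2}$, which is real. Then $Z:=gg^\T$ is bounded, holomorphic and symmetric, and $Z(0)=\Sz(S)$.

At almost every point of the circle, $V=S^{-1/2}g$ is unitary and $Z=S^{1/2}VV^\T S^{1/2}$. The matrix $VV^\T$ is symmetric and unitary, so its real and imaginary parts are commuting real symmetric matrices. It therefore has a real orthonormal eigenbasis $o_j$. With $w_j=S^{1/2}o_j$, we obtain
\begin{equation}\label{eq:frame}
 S=\sum\nolimits_jw_jw_j^\T,\qquad Z=\sum\nolimits_j\zeta_jw_jw_j^\T,\qquad |\zeta_j|=1 .
\end{equation}

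(a) By \eqref{eq:frame}, $|p(Z)|\le p(S)$ on the circle. Now apply Jensen's inequality $\log|p(Z(0))|\le\int\log|p(Z)|$ to the bounded holomorphic function $p(Z)$.

(b) Extend $\Phi$ complex linearly, and put $T=\Phi(S)+B$ and $W=\Phi(Z)+B$. By \eqref{eq:frame}, $T$ is a sum of semidefinite matrices, and $W$ is a combination of the same matrices with unimodular coefficients. The Cauchy--Schwarz inequality gives $\|T^{-1/2}WT^{-1/2}\|\le1$.

The density $T$ is reversible. Let $k$ be a spectral factor of it with $k(0)=\Sz(T)^{1/2}$. Both $k^{-1}T^{1/2}$ and its transpose are unitary, so $\|k^{-1}Wk^{-\T}\|\le1$ on the circle. By the maximum principle this also holds at $0$, which gives $W(0)\preceq\Sz(T)$.
\end{proof}

\begin{lemma}\label{lem:closed}
The atoms \textup{(A1)} and \textup{(A2)} are Szeg\H{o}-convex, and \textup{(R1)--(R5)} preserve Szeg\H{o} convexity.
\end{lemma}
\begin{proof}
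For (A1), let $g$ and $k$ be spectral factors of $S$ and $T$. The eigenvalues of $T^{-1}S$ are the squared singular values of $k^{-1}g$. For each $j$, the function $\log\|\wedge^j(k^{-1}g)\|$ is bounded and subharmonic, and for $j=d$ it is harmonic. With eigenvalues in decreasing order, it follows that $\log\lambda(\Sz(T)^{-1}\Sz(S))$ is majorized by $\int\log\lambda(T^{-1}S)$. A symmetric convex $H$ is monotone under majorization, so Jensen's inequality gives \eqref{eq:sz}. The atoms (A2) are covered by Lemma~\ref{lem:pos}(a).

Rule (R1) follows from Jensen's inequality, (R2) from Lemma~\ref{lem:mean}(d,f), and (R3) from Lemma~\ref{lem:pos}(b). Rule (R5) holds because \eqref{eq:sz} involves finitely many values of $\phi$.

For (R4), let $\phi(X)=\inf_Y\psi(X,Y)$, where $X$ may be a tuple, and fix $\eta>0$. For each of the finitely many values of $S$, choose a $Y$ that attains the infimum within $\eta$. This defines a reversible density $T$, and
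\[
 \phi(\Sz(S))\le\psi(\Sz(S),\Sz(T))\le\int\psi(S,T)\le\int\phi(S)+\eta .\qedhere
\]
\end{proof}

\subsection{Extension to the Hermitian cone}\label{sec:ext}
Call $F:\pdc_d\to\R$ \emph{plurisubharmonic} (psh) if $g\mapsto F(gg^*)$ is continuous and plurisubharmonic on $\GL_d(\C)$. A \emph{disc} in a domain $\Omega\subset\C^N$ is a holomorphic map $\gamma$ from a neighborhood of the closed unit disc to $\Omega$. We use the following theorem of \citet{poletsky}: if $u:\Omega\to\R$ is upper semicontinuous, then
\[
 x\mapsto\inf\Big\{\int u(\gamma(e^{i\theta})):\gamma\text{ a disc in }\Omega,\ \gamma(0)=x\Big\}
\]
is plurisubharmonic or identically $-\infty$.

For an $L$-Lipschitz $\psi:\pdc_d\to\R$, define
\[
 E\psi(Z):=\inf\Big\{\int\psi(\gamma\gamma^*):\gamma\text{ a disc in }\GL_d(\C),\ \gamma(0)\gamma(0)^*=Z\Big\}\le\psi(Z).
\]
Multiplying $\gamma$ on the right by a unitary, we may prescribe $\gamma(0)$ to be any $g$ with $gg^*=Z$. Multiplying it by an invertible $Q$ moves every value of $\gamma\gamma^*$ by the same distance $\delta(QQ^*,I)$. This gives $E\psi(Z')\le E\psi(Z)+L\delta(Z,Z')$. Thus, \emph{if $E\psi$ is finite at one point, it is $L$-Lipschitz and psh.}

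\begin{lemma}\label{lem:ext}
Every $L$-Lipschitz Szeg\H{o}-convex function $\phi$ on $\pd_d$ extends to an $L$-Lipschitz psh function on $\pdc_d$.
\end{lemma}
\begin{proof}
Let $\psi(Z)=\inf_{Y\in\pd_d}[\phi(Y)+L\delta(Z,Y)]$. This is an $L$-Lipschitz extension of $\phi$ with $\psi(\bar Z)=\psi(Z)$. We show that $E\psi$ also extends $\phi$. It suffices to prove
\begin{equation}\label{eq:goal}
 \phi(X)\le\int\psi(\gamma\gamma^*)
\end{equation}
for $X\in\pd_d$ and every disc $\gamma(z)=X^{1/2}+\sum_{j\ge1}c_jz^j$ in $\GL_d(\C)$.

\emph{Step 1: symmetrization.} For even $q$, put $a_q(\theta)=\gamma(e^{iq\theta})$ on $(0,\pi)$ and $a_q(-\theta)=\overline{a_q(\theta)}$. Let $T_q=a_qa_q^*$. Then $T_q(-\theta)=\overline{T_q(\theta)}$. The interval $(0,\pi)$ contains a whole number of periods and $\log|\det\gamma|$ is harmonic, so
\begin{equation}\label{eq:same}
 \int\psi(T_q)=\int\psi(\gamma\gamma^*),\qquad \ld\Sz(T_q)=\int\ld T_q=\ld X .
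\end{equation}

\emph{Step 2: $\Sz(T_q)\to X$ as $q\to\infty$.} Let $\mathbf 1_\pm$ be the indicators of the two half circles. Since $X^{1/2}$ is real,
\[
 a_q=X^{1/2}+b_q,\qquad b_q=\sum\nolimits_{j\ge1}e^{ijq\theta}(\mathbf 1_+c_j+\mathbf 1_-\bar c_j),\qquad\sum\nolimits_j\|c_j\|<\infty .
\]
The part of $e^{ijq\theta}\mathbf 1_\pm$ with frequencies $\le0$ has $L^2$ norm at most $(\sum_{|l|\ge q}|\widehat{\mathbf 1_\pm}(l)|^2)^{1/2}$. Hence the corresponding part of $b_q$ tends to $0$ in $L^2$.

Let $g_q$ be a spectral factor of $T_q$. The functions $g_q^{-1}$ are bounded uniformly in $q$ and have only frequencies $\ge0$. Therefore
\[
 \int g_q^{-1}a_q=g_q(0)^{-1}X^{1/2}+o(1).
\]
The integrand is unitary, so $\|g_q(0)^{-1}X^{1/2}\|\le1+o(1)$. Thus all eigenvalues of $\Sz(T_q)^{-1}X$ are at most $1+o(1)$. Their product is $1$ by \eqref{eq:same}, so they all tend to $1$.

\emph{Step 3: return to real matrices.} Fix $q$ and $\eta>0$. As $T_q$ is uniformly continuous on $(0,\pi)$, there is a step function $S:(0,\pi)\to\pd_d$ with
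\[
 \phi(S)+L\delta(T_q,S)\le\psi(T_q)+\eta .
\]
Extend $S$ evenly. The inequality persists, by invariance under conjugation. Now $S$ is reversible, so Szeg\H{o} convexity, Lemma~\ref{lem:mean}(c) and \eqref{eq:same} give
\begin{align*}
 \phi(X)&\le\phi(\Sz(S))+L\delta(\Sz(S),\Sz(T_q))+L\delta(\Sz(T_q),X)\\
 &\le\int\psi(\gamma\gamma^*)+\eta+L\delta(\Sz(T_q),X).
\end{align*}
Letting $\eta\to0$ and $q\to\infty$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Convergence analysis}
The last ingredient takes the place of a supporting hyperplane. Its proof is in Appendix~\ref{app:support}.

\begin{lemma}\label{lem:support}
Let $\nu\ge1$ be an integer and $m=\nu+2$. Let $F:\pdc_d\to\R$ be psh and nondecreasing, with $F(tZ)\le F(Z)+\nu\log t$ for $t\ge1$. For each $X\in\pdc_d$ there is a Hermitian $A'\succeq0$ such that $p(Y)=\tr(A'\hat Y^{\otimes m})$ satisfies $p(X)=1$ and
\[
 \log p(Y)\le F(Y)-F(X)+C_0d^2\big(\delta(X,Y)+\log(2d\nu)\big)\qquad\forall\,Y\in\pdc_d .
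\]
Here $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Extend $\phi$ by Lemma~\ref{lem:ext}, and extend $F=n(\phi/L+\ld)$ accordingly. Then $F$ is psh, and it is nondecreasing by \eqref{eq:order}. It satisfies the growth condition of Lemma~\ref{lem:support} with $\nu=n(d+1)$, and so it is $\nu$-Lipschitz.

On $B_R$ we have $\delta(X,Y)\le e^R\|X-Y\|$, so $\Nc$ is a $1/m$-net for $\delta$. Comparing volumes gives $|\Nc|\le(3me^{2R})^{d^2}$.

Fix $Y\in\Nc$. Since $\hat Y^{\otimes m}\preceq e^{F(Y)}M$ and $\tr(AM)=|\Nc|$,
\[
 \tr(A\hat Y^{\otimes m})\le|\Nc|\,e^{F(Y)} .
\]
For a lower bound, take $A'$ and $p$ from Lemma~\ref{lem:support} at the point $Y$. We may replace $A'$ by $\re A'\succeq0$, since this does not change $p$ on real matrices. Put $K=C_0d^2(2R+\log(2d\nu))$. The choice of $v_Y$ gives
\[
 \tr(A\hat Y^{\otimes m})\ge v_Y^\T\hat Y^{\otimes m}v_Y\ge\frac{\tr(A'\hat Y^{\otimes m})}{\tr(A'M)}
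 =\frac1{\sum_{Y'\in\Nc}e^{-F(Y')}p(Y')}\ge\frac{e^{F(Y)-K}}{|\Nc|}.
\]
Both $F$ and $\log\tr(A\hat X^{\otimes m})$ are $m$-Lipschitz. On all of $B_R$ they therefore differ by at most $K+\log|\Nc|+2$. Multiplying by $L/n$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:closed} gives (i)$\Rightarrow$(ii). Assume (ii) and fix $R$. For large $L$, the function $\phi_L$ of \eqref{eq:lip} is Lipschitz and equals $\phi$ on $B_R$. It is Szeg\H{o}-convex by Lemma~\ref{lem:closed}. Theorem~\ref{thm:rate} provides a function \eqref{eq:atom} within $1/R$ of $\phi$ on $B_R$, and letting $R\to\infty$ gives (iii). Finally, the functions \eqref{eq:atom} lie in $\Dc$, so (iii)$\Rightarrow$(i) by (R5).
\end{proof}

\section{Applications}
We now use the characterization in both directions, to rule out representations and to obtain them.

\subsection{Incompleteness of the calculus}
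For $d\ge2$, let
\[
 \Cc=\{X\oplus I_{d-2}: X\in\pd_2,\ X_{22}\le X_{11}\},\qquad \phi_0(X)=\inf_{Y\in\Cc}\delta(X,Y).
\]
Along a geodesic of $\pd_2$, the quantity $X_{11}-X_{22}$ has the form $\alpha e^{at}+\beta e^{bt}$. If it is nonnegative at both ends, it is nonnegative in between. So $\Cc$ is g-convex, and $\phi_0$ is g-convex and $1$-Lipschitz. Since $I\in\Cc$, we have $0\le\phi_0\le R$ on $B_R$. The constant $R/2$ thus approximates $\phi_0$ on $B_R$ with error at most $R/2$.

\begin{theorem}\label{thm:gap}
For every $d\ge2$, every $R\ge4$ and every function $\psi\in\Dc$ on $\pd_d$,
\[
 \sup_{B_R}|\phi_0-\psi|\ge R/2-2 .
\]
Moreover, $\Cc$ is not an intersection of sublevel sets of functions in $\Dc$.
\end{theorem}
\begin{proof}
We suppress the summand $I_{d-2}$. Put $\epsilon=2e^{-R}$, $\tau=1/4$, $\rho=(\epsilon^2+\tau^2)^{1/2}$, $c=\epsilon/\rho$ and $s=\tau/\rho$. Define
\[
 g(z)=\frac1{\sqrt\epsilon}\begin{pmatrix}c&sz\\ c\tau z&s\tau z^2+\rho\end{pmatrix},\qquad
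 S(\theta)=\frac1\epsilon\begin{pmatrix}1&2\tau\cos\theta\\2\tau\cos\theta&4\tau^2\cos^2\theta+\epsilon^2\end{pmatrix}.
\]
Direct multiplication gives $\det g\equiv1$ and $gg^*=S$ on the circle. So $g$ is a spectral factor of the reversible density $S$, and
\[
 X_*:=\Sz(S)=\operatorname{diag}(1/\sigma,\sigma),\qquad\sigma=\rho^2/\epsilon\ge e^R/32 .
\]
We have $S_{22}\le S_{11}$, $\det S=1$ and $\tr S\le2/\epsilon=e^R$. Hence $S$ takes values in $\Cc\cap B_R$, and $X_*\in B_R$ by Lemma~\ref{lem:mean}(c).

If $Y\in\Cc$ and $t=\delta(X_*,Y)$, then $e^{-t}\sigma\le Y_{22}\le Y_{11}\le e^t/\sigma$. Therefore $\phi_0(X_*)\ge\log\sigma>R-4\ge0$. Let $\eta=\sup_{B_R}|\phi_0-\psi|$. By Theorem~\ref{thm:main},
\[
 R-4-\eta\le\psi(X_*)\le\int\psi(S)\le\eta .
\]
This proves the bound. The middle inequality also shows that every sublevel set of $\psi$ containing $\Cc$ contains $X_*\notin\Cc$.
\end{proof}

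Up to scale, $S$ is the spectral density of a white noise $x_t$ paired with $y_t=\tau(x_{t+1}+x_{t-1})+\epsilon\xi_t$, where $\xi$ is an independent white noise. The series $x$ has more power than $y$ at every frequency. Yet $x$ is far easier to predict, because the past of $y$ nearly reveals its next value.

\subsection{Local completeness}
\begin{prop}\label{prop:local}
Let $\phi$ be $C^2$ near $X_0\in\pd_d$, with positive definite Riemannian Hessian at $X_0$. Then $\phi$ agrees near $X_0$ with a function in $\Dc$.
\end{prop}
\begin{proof}
After a congruence, $X_0=I$. For Hermitian $Z$ near $I$, let $F(Z)=\phi(\re Z)+\kappa\|\im Z\|_{\rm F}^2$. Write a complex direction as $U+iV$ with $U,V$ Hermitian. The Levi form of $g\mapsto F(gg^*)$ at $I$ in this direction is
\[
 D^2F[U,U]+D^2F[V,V]+DF\big[U^2+V^2-i(UV-VU)\big].
\]
It equals $Q(U,V)+2\kappa(\|\im U\|_{\rm F}^2+\|\im V\|_{\rm F}^2)$, where the quadratic form $Q$ does not depend on $\kappa$. For real $U,V$ the commutator term is imaginary and drops out, so $Q(U,V)=\operatorname{Hess}\phi[U,U]+\operatorname{Hess}\phi[V,V]$. Thus $Q$ is positive definite on the kernel of the second term, and the sum is positive definite for large $\kappa$.

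By continuity and unitary invariance, $F$ is psh on a neighborhood of some ball $\{\delta(Z,I)\le r\}$. The function $\delta(gg^*,I)=2\max(\log\|g\|,\log\|g^{-1}\|)$ is plurisubharmonic everywhere. For large $a$, the function $G=a(\delta(\cdot,I)-r/2)$ lies below $F$ where $\delta\le r/3$, and above $F$ where $2r/3\le\delta\le r$. Define $\tilde F=\max(F,G)$ on the ball and $\tilde F=G$ outside it. Then $\tilde F$ is psh and agrees with $\phi$ on real matrices near $I$.

For any spectral factor $g$, the function $\tilde F(gg^*)$ is bounded and subharmonic in the disc. Passing to radial limits gives \eqref{eq:sz}. By Theorem~\ref{thm:main}, the restriction of $\tilde F$ to $\pd_d$ lies in $\Dc$.
\end{proof}

\subsection{Positive maps and sums of squares}
Some positive maps on symmetric $3\times3$ matrices are not of the form $\sum_lA_lXA_l^\T$ \citep{choi}. For these maps, the capacity objective $\ld\Phi(X)-\ld X$ comes with no evident description as a Kempf--Ness function. Theorem~\ref{thm:main} shows that it is nevertheless a limit of scaled Kempf--Ness functions.

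More generally, a matrix posynomial $p$ is defined by a positivity condition, whereas $\tr(A\hat X^{\otimes m})$ carries the semidefinite certificate $A\succeq0$. On the logarithmic scale this distinction disappears. The function $\log p$ is $(\deg p)$-Lipschitz, as one sees by diagonalizing two matrices simultaneously. So Algorithm~\ref{alg} approximates it by certified functions, with error $O(n^{-1}\log n)$ on each ball.

\subsection{Inequalities between tensor powers}
Motivated by composite quantum hypothesis testing, \citet{fmvw} studied matrices whose tensor powers are dominated by those of a given family. For commuting families and for pairs, they showed that the extremal matrices are weighted geometric means. For an arbitrary finite family, Szeg\H{o} means take their place.

\begin{theorem}\label{thm:tensor}
For $X,X_1,\dots,X_r\in\pdc_d$ the following are equivalent:
\begin{enumerate}
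\item[(i)] $X^{\otimes n}\preceq\sum_iX_i^{\otimes n}$ for all $n$;
\item[(ii)] $X^{\otimes n}\preceq e^{o(n)}\sum_iX_i^{\otimes n}$ as $n\to\infty$;
\item[(iii)] for each $\eta>0$ there is a density $S$ with values in $\{X_1,\dots,X_r\}$ such that $X\preceq e^\eta\Sz(S)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (iii), Lemma~\ref{lem:mean}(a,d) gives $X^{\otimes n}\preceq e^{n\eta}\int S^{\otimes n}\preceq e^{n\eta}\sum_iX_i^{\otimes n}$. Letting $\eta\to0$ proves (i), which implies (ii).

Assume (ii), and let $\psi(Z)=\min_i\log\lambda_{\max}(X_i^{-1}Z)$. This function is $1$-Lipschitz and nondecreasing. It satisfies $\psi(tZ)=\psi(Z)+\log t$ and $\psi\ge\frac1d\ld-\text{const}$. The envelope $E\psi$ of Section~\ref{sec:ext} inherits the lower bound, because $\log|\det\gamma|$ is harmonic. So it is finite and psh. It also inherits monotonicity and homogeneity, as we may multiply discs on the right by invertible contractions and by scalars. Moreover, $E\psi(X_i)\le0$.

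Apply Lemma~\ref{lem:support} at $X$, with $F=nE\psi$ and $\nu=n$. The matrix $\hat X^{\otimes m}$ is a direct sum of copies of $X^{\otimes j}$ with $j\le m=n+2$. Hence (ii) gives
\[
 1=p(X)\le e^{o(n)}\sum\nolimits_ip(X_i)\le e^{-nE\psi(X)+o(n)},
\]
and so $E\psi(X)\le0$. For each $\eta>0$ there is then a density $T=\gamma\gamma^*$ with $\Sz(T)=X$ and $\int\psi(T)\le\eta$. Let $S(\theta)$ be the first $X_i$ attaining the minimum in $\psi(T(\theta))$. Then $T\preceq e^{\psi(T)}S$, and Lemma~\ref{lem:mean}(a,b) yields (iii).
\end{proof}

\section{Conclusion}
Every Lipschitz g-convex function on $\pd_d$ has a closed-form DC representation. The functions that can be approximated by lifted log-determinant objectives form a smaller class, described exactly by Szeg\H{o} convexity. This class is also all that the calculus $\Dc$ can express. A modeling language built on these rules needs new atoms even to state the constraint $X_{22}\le X_{11}$ on $\pd_2$.

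Two questions remain. We do not know whether finitely many additional atoms can make the calculus complete. Also, since the standard objectives all satisfy \eqref{eq:sz}, it would be useful to learn which complexity lower bounds for g-convex optimization persist for Szeg\H{o}-convex functions.

\appendix
\section{Proof Details}
\subsection{Properties of the Szeg\H{o} mean}\label{app:mean}
\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $g$ and $k$ be spectral factors of $S\preceq T$. Then $k^{-1}g$ is a contraction on the circle, hence also at $0$. So $g(0)g(0)^*\preceq k(0)k(0)^*$. This proves monotonicity, and the case $S=T$ shows that $\Sz$ is well defined. Parseval's identity gives $g(0)g(0)^*\preceq\int gg^*$, which completes (a).

The function $\log|\det g|$ is bounded and harmonic, which gives the first part of (b). For the second, multiply $g$ by a scalar spectral factor of $e^\alpha$. Part (c) follows from (a) and (b) with $\alpha=\delta(S,T)$.

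For (d), note that $Gg$, $g\oplus k$ and $g\otimes k$ are spectral factors whenever $g$ and $k$ are. For (e), diagonalize $X$ and $Y$ by one congruence, and apply (d) and (b).

For (f), both $g(z)$ and $\overline{g(\bar z)}$ are spectral factors of a reversible $S$, so $\Sz(S)$ is real. Finally, $g^{-\T}$ is a spectral factor of $S^{-\T}=S^{-1}$. Hence $\Sz(S^{-1})=\Sz(S)^{-\T}=\Sz(S)^{-1}$.
\end{proof}

\subsection{Supporting polynomials}\label{app:support}
We use two classical facts.
\begin{itemize}
\item A plurisubharmonic function defined off an analytic hypersurface, and locally bounded above near it, extends plurisubharmonically by taking upper limits \citep[\S2.9]{klimek}.
\item Let $\Psi$ be plurisubharmonic on $\C^N$, and let $\beta$ be a $\bar\partial$-closed $(0,1)$-form with $\int_{\C^N}|\beta|^2e^{-\Psi}<\infty$. Then $\bar\partial v=\beta$ has a solution with
\[
 \int_{\C^N}|v|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int_{\C^N}|\beta|^2e^{-\Psi}
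\]
\citep[Thm.~4.4.2]{hormander}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
After a congruence and a shift, assume $X=I$ and $F(I)=0$. The hypotheses make $F$ a $\nu$-Lipschitz function. Put $u(g)=F(gg^*)$. Then $u(g)\le2\nu\log\max(1,\|g\|)$, so $u$ extends to a plurisubharmonic function on $\C^{d\times d}$ with the same bound.

Let $N=d^2$ and use the coordinate $z=g-I$. Write $|\cdot|$ for the Frobenius norm and $\omega$ for the volume of its unit ball. With $r=1/(4\nu)$, the Lipschitz property gives
\begin{equation}\label{eq:osc}
 |u(g+gw)-u(g)|\le-2\nu\log(1-r)\le1\qquad(g\text{ invertible},\ |w|\le r).
\end{equation}

\emph{Step 1: an entire function.} Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $|z|\le r/2$, is supported in $|z|\le r$, and has $|\bar\partial\chi|\le3/r$. Solve $\bar\partial v=\bar\partial\chi$ with the weight $\Psi=u+2N\log|z|$. By \eqref{eq:osc},
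\[
 \int_{\C^N}|v|^2e^{-u}|z|^{-2N}(1+|z|^2)^{-2}\le9e\,4^N\omega r^{-2}.
\]
The function $P=\chi-v$ is entire, so $v$ is smooth. Since $|z|^{-2N}$ is not integrable at $0$, the function $v$ vanishes there. Viewing $P$ as a function of $g$, we thus have $P(I)=1$ and
\begin{equation}\label{eq:L2}
 \int_{\C^N}|P|^2e^{-u}(1+|z|^2)^{-N-2}\le20e\,4^N\omega r^{-2}.
\end{equation}
For large $|z|$, the mean value inequality on a ball of radius $|z|$ gives $|P|^2=O(|z|^{2\nu+4})$. So $P$ is a polynomial of degree at most $m$.

\emph{Step 2: a pointwise bound.} Let $g$ be invertible and $t=\delta(gg^*,I)$. The ellipsoid $\{g+gw:|w|\le r\}$ has volume $\omega r^{2N}|\det g|^{2d}\ge\omega r^{2N}e^{-Nt}$. On it, $u\le u(g)+1$ and $1+|z|^2\le7de^t$. The mean value inequality and \eqref{eq:L2} give
\begin{equation}\label{eq:point}
 |P(g)|^2\le20e^2\,4^Nr^{-2N-2}(7de^t)^{N+2}e^{Nt}\,e^{F(gg^*)} .
\end{equation}

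\emph{Step 3: averaging.} The map $\pi(g)=(g\oplus1)^{\otimes m}$ is a representation with $\pi(g^*)=\pi(g)^*$. Its entries span the polynomials of degree at most $m$. Decompose it orthogonally into irreducible representations of $U(d)$. The summands are $\GL_d(\C)$-invariant, by analytic continuation. Select one summand $\pi_\lambda$, of dimension $n_\lambda$, from each isomorphism class. Then $P(g)=\sum_\lambda\tr(D_\lambda\pi_\lambda(g))$ for some matrices $D_\lambda$. By Schur orthogonality,
\[
 \int_{U(d)}|P(gV)|^2\,dV=\sum\nolimits_\lambda n_\lambda^{-1}\tr\big(D_\lambda^*D_\lambda\,\pi_\lambda(gg^*)\big)=:p_0(gg^*).
\]
Thus $p_0(Y)=\tr(A_0\hat Y^{\otimes m})$ for some $A_0\succeq0$. The right side of \eqref{eq:point} depends only on $gg^*$, so it also bounds $p_0(gg^*)$.

The entries of the $\pi_\lambda$ are linearly independent, whence $\sum_\lambda n_\lambda^2\le(m+1)^N$. By Cauchy--Schwarz,
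\[
 1=|P(I)|^2=\Big|\sum\nolimits_\lambda\tr D_\lambda\Big|^2\le\Big(\sum\nolimits_\lambda n_\lambda^2\Big)p_0(I)\le(m+1)^Np_0(I).
\]
Set $p=p_0/p_0(I)$. Taking logarithms in \eqref{eq:point} gives the stated bound.
\end{proof}

\end{document}
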